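\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathbf{R}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\acc}{\operatorname{acc}}
\DeclareMathOperator*{\Prob}{\mathbf{Pr}}
\DeclareMathOperator*{\Esp}{\mathbf{E}}
\newcommand{\Cbound}{\mbox{$\mathcal{C}$-bound}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On Learning Majority Votes Beyond the C-Bound\\ in the Multiclass and Multi-label Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Cbound{} uses two moments of the margin to replace the risk of a majority vote by a tractable upper bound. We show that higher moments make the risk itself attainable, even when the margin contains a maximum over many competitors. Our algorithm runs in polynomial time and comes within $\varepsilon$ of the margin error of every weighted vote whose \emph{negative} margins have a light tail, in the sense of Carleman's condition. Nothing else is assumed about the data. The result covers multiclass, multi-label and sequence outputs under the exact-match loss. The exponent of the running time does not depend on the number of classes, on the number of labels, or on the scale of the margins, which may be exponentially small. The proof combines a polynomial partition of unity with a beam search.
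\end{abstract}

\section{Introduction}

Boosting, bagging, random forests and linear classifiers all predict by a weighted vote, and finding the weights of smallest risk is intractable. In binary classification, the \Cbound{} of Lacasse et al.~\cite{Lacasse} offers a substitute. It bounds the risk through the first two moments of the margin, and it is minimized by the quadratic program MinCq~\cite{MinCq,Germain}. It does not change when the margin is rescaled, so it remains informative for weak voters, whose margins are all tiny.

Laviolette, Morvant, Ralaivola and Roy~\cite{LMRR,LMRR2} extended the bound to multiclass and multi-label votes, with the aim of obtaining learning algorithms. They pointed out that the maximum over competitors in the true margin stands in the way, and proposed the linear $\omega$-margin instead. This leaves two gaps between the quantity minimized and the risk: the slack of the Cantelli--Chebyshev inequality, and the examples that the vote gets right without an absolute majority. Later second-order bounds~\cite{Masegosa,Wu} also count these examples as errors. Convex surrogates of the true margin avoid the second gap, but they can exceed the margin error by a large factor~\cite{BenDavid}. Some restriction is unavoidable, since agnostic learning of halfspaces is hard under standard assumptions~\cite{Daniely,Tiegel}. We therefore ask what one needs to know about the moments of the true margin in order to close both gaps in polynomial time.

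We prove that it suffices to control the moments of its negative part $M^-=\max(-M,0)$. Fix $\varepsilon>0$ and integers $1\le\lambda_1\le\dots\le\lambda_k$ such that $\sum_j1/\lambda_j\ge C\varepsilon^{-1/2}\ln^2(1/\varepsilon)$. Suppose that the margin $M$ of some weighted vote of $n$ voters satisfies, at some scale $\theta>0$,
\[
\Esp\,(M^-/\theta)^j\ \le\ \lambda_1\cdots\lambda_j\qquad(j=1,\dots,k).
\]
Then a classifier of risk at most $\Prob(M<\theta)+\varepsilon$ can be learned in time polynomial in $n^k$, in $\ln(1/\theta)$ and in the number of classes or labels (Theorem~\ref{thm:main}). The exponent $k$ depends only on $\varepsilon$ and on the tail. It is finite for bounded, sub-Gaussian and sub-exponential tails, and more generally under Carleman's condition. The classifier is a beam search whose scores are polynomials in the votes. It is not itself a vote of the original voters.

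The closest earlier algorithms rest on polynomial approximation. For two classes, polynomial regression attains the optimal risk under assumptions on the input distribution~\cite{KKMS,KKM}, and the optimal $\theta$-margin error is attainable for all distributions in time exponential in a power of $1/\theta$~\cite{SSS,Birnbaum,DKM}. The smoothed analysis of Chandrasekaran et al.~\cite{CKKMS} treats concepts of low intrinsic dimension, and Koehler and Wu~\cite{KoehlerWu} develop it under Carleman's condition. Their degrees grow with that dimension, which for a multiclass vote grows with the number of classes. For $Q$ classes and Gaussian inputs, Diakonikolas, Iakovidis and Ma~\cite{DIM} obtain risk $\tilde O(Q^{3/2}\sqrt{\mathrm{opt}})+\varepsilon$ in fully polynomial time, and a multiple of $\mathrm{opt}$ in special cases. For sequences, Joshi et al.~\cite{Joshi} give an efficient algorithm in the noise-free case. On the statistical side, bagging removes the cost of a maximum over many competitors~\cite{Montasser}, but it calls an exact empirical risk minimizer.

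For two classes our theorem is a one-sided variant of known results. Its main content is that the risk has leading constant one while the exponent is independent of the output space. There are two obstacles. First, the hypothesis bounds the comparisons between the true output and its competitors only from below. They may be exponentially larger than $\theta$, and there a polynomial approximation of the sign explodes. Second, a correct prediction is a conjunction of many comparisons, and the degree needed to approximate a conjunction grows with its length~\cite{NisanSzegedy}. We overcome the first by charging the explosion to outputs that lose a comparison heavily. We overcome the second by never comparing more than $O(1/\varepsilon)$ outputs at a time.

Section~\ref{sec:margin} sets up the margin and its moments. Section~\ref{sec:poly} constructs the polynomials that replace the maximum, and Section~\ref{sec:algo} derives the algorithm. Section~\ref{sec:lower} gives a lower bound on the exponent, and Section~\ref{sec:conclusion} concludes.

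\section{The Margin and Its Moments for Complex Outputs}
\label{sec:margin}

One notation covers all our settings. The input space $X$ is arbitrary. The output space is $Y=\{1,\dots,Q\}^L$, the set of words of length $L\ge1$ over $Q\ge2$ letters. For a word $u$, we write $u_{\le t}$ and $u_{<t}$ for its prefixes of lengths $t$ and $t-1$. Examples are drawn i.i.d.\ from an unknown distribution $D$ on $X\times Y$. The risk of a classifier $F$ is $\Risk_D(F)=\Prob_{(x,y)\sim D}(F(x)\ne y)$, and $\I(\cdot)$ denotes the indicator function.

A \emph{voter} $h$ maps an input $x$ and a nonempty word $u$ of length at most $L$ to a vote $h(x,u)\in[0,1]$. This is its support for the last letter of $u$, given the preceding ones. We are given $n\ge2$ voters $h_1,\dots,h_n$, whose votes are rational numbers that the learner can query.

\begin{definition}[the majority vote and its margin]
Let $\rho$ be a distribution on the voters, and let $s_\rho(x,u)=\sum_i\rho_ih_i(x,u)$. The majority vote $B_\rho$ writes a word from left to right, each time appending the letter of largest score. Its margin on $(x,y)$ is
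\[
M_\rho(x,y)=\min_{1\le t\le L}\Big[s_\rho(x,y_{\le t})-\max_{c\ne y_t}s_\rho(x,y_{<t}\,c)\Big].
\]
\end{definition}

With ties counted as errors, $\Risk_D(B_\rho)=\Prob(M_\rho\le0)$. Three cases are of interest.
\begin{itemize}
\item \emph{Multiclass.} For $L=1$ and votes that indicate a predicted class, $M_\rho$ is Breiman's margin~\cite{Breiman}, which is the multiclass margin of~\cite{LMRR}.
\item \emph{Multi-label.} Let $Q=2$, let there be $L$ labels, and let each voter predict a label vector. If $p_t$ is the weight of the voters that are right on label $t$, then $M_\rho=\min_t(2p_t-1)$. The multi-label margin of~\cite{LMRR} equals $\overline M_\rho=\min_{\emptyset\ne T\subseteq\{1,\dots,L\}}\sum_{t\in T}(p_t-\frac12)$. Hence $2\overline M_\rho\le M_\rho$, with equality when $M_\rho\ge0$, and our upper bounds also hold with $2\overline M_\rho$ in place of $M_\rho$.
\item \emph{Sequences.} Votes that depend on the prefix give classifier chains and linear next-token predictors. Negative weights are obtained by adding the voters $1-h_i$.
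\end{itemize}

When $\Esp M_\rho>0$, the \Cbound{} of~\cite{Lacasse,LMRR} reads $\Risk_D(B_\rho)\le1-(\Esp M_\rho)^2/\Esp M_\rho^2$. It can be far from the risk. If the margin is $\theta$ with probability $0.99$ and $-100\,\theta$ otherwise, the risk is $0.01$, but the first moment is negative and the bound does not apply. The following definition accepts this margin at every scale $\theta$, with $\lambda_j=100$.

\begin{definition}[admissible weights]
Let $\theta\in(0,1]$ and let $\lambda=(\lambda_1,\dots,\lambda_k)$ be integers with $1\le\lambda_1\le\dots\le\lambda_k$. A distribution $\rho$ is \emph{$(\theta,\lambda)$-admissible} for $D$ if
\[
\Esp_{(x,y)\sim D}\big(M_\rho^-(x,y)/\theta\big)^j\le\lambda_1\cdots\lambda_j\qquad\text{for }j=1,\dots,k.
\]
\end{definition}

Admissibility limits only how confident the vote may be when it errs. We use it through the polynomial
\begin{equation}
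\label{eq:W}
W(t)=\sum_{j=0}^k\frac{t^j}{2^j\,\lambda_1\cdots\lambda_j}.
\end{equation}
It is increasing on $[0,\infty)$, we have $W(0)=1$, and $\Esp W(M_\rho^-/\theta)\le2$ for every admissible $\rho$.

\section{Replacing the Maximum by Polynomials}
\label{sec:poly}

In this section, all comparisons are measured in units of $\theta$.

\subsection{One Comparison}

We start with a quantitative form of the classical theorem on weighted approximation under Carleman's condition (see~\cite{Lubinsky} for a survey and~\cite{KoehlerWu} for recent quantitative versions). We prove the precise statement that we need.

\begin{lemma}
\label{lem:step}
Let $N\ge1$ and $1\le b_1\le\dots\le b_K$ be integers with $\sum_j1/b_j\ge100N$. Let $V(t)=\max_{0\le j\le K}|t|^j/(b_1\cdots b_j)$. There exist a function $g:\R\to[0,1]$ and a rational polynomial $p$ of degree at most $K$ such that
\[
g(t)+g(-t)=1\quad\text{and}\quad|p(t)-g(t)|\le2^{-N}V(t)\quad\text{for all }t,\qquad g(t)\le2^{-N}\quad\text{for }t\ge1.
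\]
The polynomial $p$ is computable in time polynomial in $K$ and $\ln b_K$.
\end{lemma}

\begin{proof}
Let $Z$ have a density proportional to $(\sin(4z)/(4z))^{2N}$, and let $g(t)=\Prob(Z>t)$. By symmetry, $g(t)+g(-t)=1$. The unnormalized density is at least $4^{-N}$ on $[-\frac14,\frac14]$, and its integral over $[1,\infty)$ is at most $16^{-N}$. Hence $g(1)\le2\cdot4^{-N}\le2^{-N}$. The characteristic function $\psi$ of $Z$ is proportional to the density of a sum of $2N$ independent uniform variables on $[-4,4]$. So $\psi$ is piecewise polynomial with rational coefficients, it vanishes outside $[-8N,8N]$, and $|\psi|\le1$. Fourier inversion gives
\[
g(t)=\frac12-\frac1\pi\int_0^{8N}\psi(\xi)\,\frac{\sin(\xi t)}{\xi}\,d\xi .
\]

We split each frequency into dyadic blocks. Let $N_l=2^lN$ and $J_l=N_0+\dots+N_l$. Below, $l$ ranges over the integers $l\ge0$ with $J_l\le K$, and this range is nonempty since $K\ge100N$. Let $\beta_l=b_{J_l}$, $\omega_l=N_l/(6\beta_l)$ and $\omega=\sum_l\omega_l$. The interval $(J_l,J_{l+1}]$ contains $2N_l$ integers, so
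\[
100N\le\sum_j\frac1{b_j}\le N+2\sum_l\frac{N_l}{\beta_l}=N+12\,\omega .
\]
Therefore $\omega\ge8N$.

For $\xi\in[0,8N]$, put $\alpha=\xi/\omega\le1$, so that $e^{\mathrm i\xi t}=\prod_le^{\mathrm i\alpha\omega_lt}$. Replace the $l$-th factor by its Taylor polynomial of degree $N_l-1$, and call the product $Z_\xi(t)$. It is a polynomial in $\xi t$ of degree at most $K$, with constant term $1$. The error in the $l$-th factor is at most
\[
\frac{(\alpha\omega_l|t|)^{N_l}}{N_l!}\le\Big(\frac{e\,\alpha|t|}{6\beta_l}\Big)^{N_l}\le\alpha\,2^{-N_l}v_l,\qquad\text{where }v_l=(|t|/\beta_l)^{N_l}.
\]
Any product of distinct $v_l$ is at most the product over $\{l:\beta_l\le|t|\}$. This set is an initial segment, and $\beta_l\ge b_j$ for $j\le J_l$, so that product is at most $V(t)$. Moreover, the nonempty subset sums of the $N_l$ are distinct positive multiples of $N$. Expanding the product thus gives
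\[
|Z_\xi(t)-e^{\mathrm i\xi t}|\le\alpha V(t)\sum_{j\ge1}2^{-jN}\le2\alpha\,2^{-N}V(t).
\]

Let $U(t)=\int_0^{8N}\psi(\xi)\,\xi^{-1}\operatorname{Im}Z_\xi(t)\,d\xi$. This is a rational polynomial, computable in polynomial time. Since $8N\le\omega$, we have $|\frac12-U/\pi-g|\le\frac2\pi2^{-N}V$. As $V\ge1$, it follows that $|U|\le\pi V$. Take $p=\frac12-cU$, where $c$ is a rational within $2^{-N}/10$ of $1/\pi$. The claim follows from $\frac2\pi+\frac\pi{10}<1$.
\end{proof}

\subsection{Several Comparisons}

Consider now $q$ candidates and an antisymmetric array $z=(z_{uv})_{u\ne v}$, where $z_{uv}=-z_{vu}$ is the amount by which $u$ beats $v$. Let $z_u=\min_{v\ne u}z_{uv}$ be the margin of $u$, with $z_u=+\infty$ if $q=1$. The next theorem shares one unit among the candidates. A clear winner gets almost all of it, and the share of $u$ can be significantly negative only if $u$ itself loses a comparison heavily.

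\begin{theorem}[the partition of unity]
\label{thm:partition}
There is an absolute constant $C_0$ with the following property. Let $r\ge2$ be an integer and suppose that $\sum_{j=1}^k1/\lambda_j\ge C_0\sqrt r\,\ln^2r$. For every $1\le q\le r$, there are rational polynomials $P_1,\dots,P_q$ of degree at most $k$ such that, for every real antisymmetric array $z$,
\[
\sum_{u=1}^qP_u(z)=1\qquad\text{and}\qquad P_u(z)\ \ge\ \I(z_u\ge1)-\frac{W(z_u^-)}{r}\quad\text{for all }u.
\]
Arithmetic circuits for the $P_u$, whose gates all have degree at most $k$, are computable in time polynomial in $k$ and $\ln\lambda_k$.
\end{theorem}

\begin{proof}
For $q=1$ take $P_1=1$, and assume from now on that $q\ge2$.

\emph{Parameters.} Let $\kappa=1/(4r^3)$, let $a$ be the least even integer with $a\ge\sqrt r\log_2(2/\kappa)$, and let $N=\lceil\log_2(4a^2/\kappa)\rceil$. Choose $C_0$ so that $C_0\sqrt r\ln^2r\ge401\,aN$ for all $r\ge2$. Let $K=\lfloor(k-1)/a\rfloor$ and $b_j=4\lambda_{aj+1}$ for $1\le j\le K$. Grouping the indices $1,\dots,k$ into runs of length $a$ gives
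\[
401\,aN\le\sum_{i=1}^k\frac1{\lambda_i}\le a+4a\sum_{j=1}^K\frac1{b_j}.
\]
So Lemma~\ref{lem:step} applies, and provides $g$, $p$ and $V$. Write $V_*=\max_{u\ne v}V(z_{uv})\ge1$.

\emph{A first partition.} With $T_a$ the Chebyshev polynomial of degree $a$, let
\[
\Gamma(s)=T_a\Big(1+\frac{1-2s}r\Big)\Big/\,T_a\Big(1+\frac1r\Big).
\]
This is the usual approximation of a conjunction~\cite{NisanSzegedy}. The denominator is at least $\frac12(1+r^{-1/2})^a\ge\frac12\,2^{a/\sqrt r}\ge1/\kappa$. Hence $\Gamma(0)=1$, $0\le\Gamma\le1$ on $[0,\frac12]$, and $|\Gamma|\le\kappa$ on $[\frac12,r]$. Markov's inequality for polynomials gives $|\Gamma^{(j)}|\le(2a^2/r)^j$ on $[0,r]$. So, for $s\in[0,r]$, $A\ge1$ and $|\eta|\le r2^{-N}A$, Taylor's formula yields
\begin{equation}
\label{eq:perturb}
|\Gamma(s+\eta)-\Gamma(s)|\le\sum_{j=1}^a\frac{(2a^22^{-N}A)^j}{j!}\le4a^22^{-N}A^a\le\kappa A^a .
\end{equation}

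Let $s_u=\sum_{v\ne u}g(z_{uv})\in[0,r]$, a soft count of the comparisons lost by $u$. If $z_u\ge1$ then $s_u\le r2^{-N}$, so $\Gamma(s_u)\ge1-\kappa$ by~\eqref{eq:perturb} with $s=0$ and $A=1$. In all cases, therefore, $\Gamma(s_u)\ge\I(z_u\ge1)-\kappa$. Since $g(z_{uv})+g(z_{vu})=1$, at most one candidate has $s_u<\frac12$, and so $\sum_u\Gamma(s_u)\le1+q\kappa$. Define the polynomials
\[
f_u=\Gamma\Big(\sum_{v\ne u}p(z_{uv})\Big),\qquad G_u=f_u+\frac1q\Big(1-\sum_vf_v\Big).
\]
They have degree at most $aK$, and $\sum_uG_u=1$. By~\eqref{eq:perturb}, $|f_u-\Gamma(s_u)|\le\kappa V_*^a$. Consequently
\begin{equation}
\label{eq:G}
G_u\ \ge\ \I(z_u\ge1)-2\kappa-2\kappa V_*^a\ \ge\ \I(z_u\ge1)-4\kappa V_*^a .
\end{equation}

\emph{Moving the error to the losers.} The error in~\eqref{eq:G} is large as soon as any comparison is large, even one that $u$ wins or does not take part in. We repair this by adding polynomials whose sum is zero. Let
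\[
E(t)=\sum_{j=1}^K\frac{t^{aj}}{(b_1\cdots b_j)^a},\qquad H(t)=\Big(\frac t{\lambda_1}-1\Big)E(t).
\]
Since $a$ is even, $E$ is even and nonnegative, $V^a\le1+E$, and $E+H$ is odd. We claim that
\begin{equation}
\label{eq:H}
H(t)\ge-W(t^-)\qquad\text{for all }t\in\R .
\end{equation}
For $t\ge\lambda_1$, we have $H(t)\ge0$. For $0\le t\le\lambda_1$, we have $H(t)\ge-E(t)\ge-\sum_{j\ge1}4^{-aj}\ge-1$. For $t<0$, note that $(b_1\cdots b_j)^a\ge4^{aj}\lambda_2\cdots\lambda_{aj+1}$, because $\lambda$ is nondecreasing. So the $j$-th term of $E(t)$ is at most the term of degree $aj$ in $W(|t|)$. The same term multiplied by $|t|/\lambda_1$ is at most the term of degree $aj+1$. All these degrees are distinct and at most $k$, which proves~\eqref{eq:H}.

Now define
\[
C_u=\sum_{(v,v'):\,v\ne v'}E(z_{vv'})+q\sum_{v\ne u}H(z_{uv}),\qquad P_u=G_u+4\kappa\,C_u ,
\]
where the first sum is over all ordered pairs. The degree of $P_u$ is at most $aK+1\le k$. By antisymmetry, $\sum_uC_u=q\sum_{v\ne v'}(E+H)(z_{vv'})=0$, and so $\sum_uP_u=1$. Finally, \eqref{eq:H} and $z_{uv}^-\le z_u^-$ give
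\[
C_u\ \ge\ V_*^a-1-q(q-1)W(z_u^-)\ \ge\ V_*^a-r^2W(z_u^-).
\]
Together with~\eqref{eq:G}, this shows $P_u\ge\I(z_u\ge1)-4\kappa r^2W(z_u^-)$, as required. The formulas above are the announced circuits. Their size is polynomial in $k$, since $k\ge a\ge\sqrt r$.
\end{proof}

\section{A Learning Algorithm for the True Margin}
\label{sec:algo}

Fix a rational $\theta\in(0,1]$, and fix $r$ and $\lambda$ as in Theorem~\ref{thm:partition}. Let $x$ be an input, and let $u\ne v$ be words of the same length that first differ at position $t$. We compare them through
\[
z_{uv}(\rho)=\big(s_\rho(x,u_{\le t})-s_\rho(x,v_{\le t})\big)/\theta .
\]
For $L=1$ this is the \emph{strength} of~\cite{Breiman,LMRR}, divided by $\theta$. It is linear in $\rho$ and antisymmetric in $(u,v)$. If $u$ is a prefix of $y$, then $z_{uv}(\rho)\ge M_\rho(x,y)/\theta$.

Let $R$ be a nonempty set of at most $r$ words of the same length, in lexicographic order. Substituting these linear forms in Theorem~\ref{thm:partition} gives polynomials $P_{x,R,u}(\rho)$, for $u\in R$, of degree at most $k$ in $\rho_1,\dots,\rho_n$. Their sum is identically $1$. Whenever $u\in R$ is a prefix of $y$, every distribution $\rho$ satisfies
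\begin{equation}
\label{eq:complete}
P_{x,R,u}(\rho)\ \ge\ \phi_\rho(x,y),\qquad\text{where}\quad\phi_\rho=\I(M_\rho\ge\theta)-\frac{W(M_\rho^-/\theta)}r .
\end{equation}

As in moment relaxations~\cite{Lasserre}, we do not search for $\rho$. We search for a linear functional $\Lambda$ on the polynomials of degree at most $k$ in $\rho$, with $\Lambda(1)=1$. No positivity is required. We identify $\Lambda$ with its values on the nonconstant monomials, that is, with a point of $\R^d$ for $d=\binom{n+k}k-1$. Evaluation at a distribution $\rho$ is one such functional, denoted $\Lambda_\rho$, and it lies in $[0,1]^d$.

\subsection{Predicting by Beam Search}

Given $\Lambda$ and $x$, let $w_R(u)=\Lambda(P_{x,R,u})$. These weights may be negative, but $\sum_{u\in R}w_R(u)=1$.

\begin{definition}[the beam classifier]
\label{def:beam}
Start with the beam $\Ucal$ that contains only the empty word. All choices and ties below are resolved lexicographically.
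\begin{enumerate}
\item For $t=1,\dots,L$, replace every word of $\Ucal$ by its $Q$ one-letter extensions. Then, while $|\Ucal|\ge r$, let $R$ be the first $r$ words of $\Ucal$, and delete from $\Ucal$ a word $u\in R$ that minimizes $w_R(u)$.
\item While some $u\in\Ucal$ has $w_R(u)<0$ for $R=\Ucal$, delete one such word.
\end{enumerate}
At the end, $w_\Ucal$ is a probability distribution. Extended by zero to $Y$, it is denoted $w_\Lambda(\cdot\,|\,x)$. For $\tau\in[0,1)$, let $F_{\Lambda,\tau}(x)$ be the first $u\in\Ucal$ such that $\sum_{v\le u}w_\Ucal(v)>\tau$.
\end{definition}

The beam never becomes empty, since a single word has weight $1$. There are at most $rQL$ deletions. For $\tau$ uniform in $[0,1)$, the prediction $F_{\Lambda,\tau}(x)$ has law $w_\Lambda(\cdot\,|\,x)$. This law is not even continuous in $\Lambda$. However, each run of the search yields a linear inequality, as in the early updates of the structured perceptron~\cite{CollinsRoark,Huang}.

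\begin{lemma}[the witness]
\label{lem:witness}
For every $\Lambda$ and every $(x,y)$, the search produces a polynomial $\Phi$ of the form $P_{x,R,u}$ such that
\[
\Lambda(\Phi)\le w_\Lambda(y\,|\,x)+\frac1r\qquad\text{and}\qquad\Phi(\rho)\ge\phi_\rho(x,y)\ \text{ for every distribution }\rho .
\]
\end{lemma}

\begin{proof}
Suppose that a prefix $u$ of $y$, possibly $y$ itself, is deleted. Let $R$ be the set used for this deletion, and take $\Phi=P_{x,R,u}$. In Step~1, $\Lambda(\Phi)$ is the least of $r$ numbers with sum $1$. In Step~2 it is negative. Either way, $\Lambda(\Phi)\le1/r$. If no prefix is deleted, then $y$ belongs to the final beam $\Ucal$, and $\Phi=P_{x,\Ucal,y}$ satisfies $\Lambda(\Phi)=w_\Lambda(y\,|\,x)$. In both cases the second inequality is~\eqref{eq:complete}.
\end{proof}

\subsection{Training by Cutting Planes}

From now on, \emph{efficiently} means in time bounded by a fixed polynomial in $n^k$, $Q$, $L$, the sample size, and the bit lengths of $\theta$, $\lambda_k$ and the votes. Each $P_{x,R,u}$ can be expanded into monomials efficiently, by evaluating its circuit on polynomials in $\rho$. Hence the beam search is efficient.

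\begin{lemma}
\label{lem:train}
Given a sample $S=((x_i,y_i))_{i=1}^m$, one can efficiently find $\Lambda$ and $\tau$ such that, for every distribution $\rho$,
\[
\frac1m\sum_{i=1}^m\I\big(F_{\Lambda,\tau}(x_i)=y_i\big)\ \ge\ \frac1m\sum_{i=1}^m\phi_\rho(x_i,y_i)-\frac2r .
\]
\end{lemma}

\begin{proof}
Let $\acc(\Lambda)=\frac1m\sum_iw_\Lambda(y_i\,|\,x_i)$ and $\bar\phi_\rho=\frac1m\sum_i\phi_\rho(x_i,y_i)$. Let $\Phi_\Lambda$ be the average of the $m$ witnesses of Lemma~\ref{lem:witness}. Then
\begin{equation}
\label{eq:cut}
\Lambda(\Phi_\Lambda)\le\acc(\Lambda)+\frac1r,\qquad\Lambda_\rho(\Phi_\Lambda)\ge\bar\phi_\rho\quad\text{for every }\rho .
\end{equation}
The coefficients of each $z_{uv}(\rho)$ have $\ell_1$-norm at most $n/\theta$, and this norm is submultiplicative. Following the circuits, we obtain a number $G\ge1$ of polynomial bit length that bounds the $\ell_1$-norm of the coefficients of every $\Phi_\Lambda$.

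We use the central-cut ellipsoid method~\cite[Section~3.2]{GLS} in the following form. The method starts from a ball of radius $R_0$ in $\R^d$ and a target volume $v_0$. It queries rational points, and receives for each a closed halfspace whose boundary passes through that point. The number of queries and their bit length are polynomial in $d$, $\ln R_0$ and $\ln(1/v_0)$. After them, the intersection of the ball with the halfspaces received has volume less than $v_0$.

Take the ball of radius $d+1$ around the origin, and let $v_0=(1/(rG))^d$. Answer a query $\Lambda$ with the halfspace $\{\Lambda':\Lambda'(\Phi_\Lambda)\ge\Lambda(\Phi_\Lambda)\}$. If $\Phi_\Lambda$ is a constant polynomial, stop instead: then \eqref{eq:cut} already gives $\acc(\Lambda)\ge\bar\phi_\rho-1/r$ for all $\rho$. Keep the query with the largest value of $\acc$.

Suppose that, for some $\rho$, every query has $\acc(\Lambda)<\bar\phi_\rho-2/r$. Let $\Lambda'$ be any point of the cube of side $1/(rG)$ centered at $\Lambda_\rho$. By~\eqref{eq:cut}, every query satisfies
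\[
\Lambda'(\Phi_\Lambda)\ \ge\ \bar\phi_\rho-\frac1r\ >\ \acc(\Lambda)+\frac1r\ \ge\ \Lambda(\Phi_\Lambda).
\]
So this cube, of volume $v_0$, lies in the initial ball and in all the halfspaces. This is a contradiction. The functional that we keep therefore has $\acc(\Lambda)\ge\bar\phi_\rho-2/r$ for every $\rho$.

Finally, the empirical accuracy of $F_{\Lambda,\tau}$ is a step function of $\tau\in[0,1)$ with at most $2m$ known breakpoints, and its mean is $\acc(\Lambda)$. We choose $\tau$ to maximize it.
\end{proof}

\subsection{The Guarantee}

We can now state the main result. It involves an absolute constant $C$, and we write
\[
A(\varepsilon)=C\,\varepsilon^{-1/2}\ln^2(1/\varepsilon).
\]

\begin{theorem}[learning with the true margin]
\label{thm:main}
There is an algorithm with the following property. It takes $\varepsilon,\delta\in(0,\frac12]$, a rational $\theta\in(0,1]$, and integers $1\le\lambda_1\le\dots\le\lambda_k$ such that
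\begin{equation}
\label{eq:carleman}
\sum_{j=1}^k\frac1{\lambda_j}\ \ge\ A(\varepsilon).
\end{equation}
For all $Q$ and $L$, every set of $n$ voters and every distribution $D$ on $X\times Y$, it outputs a deterministic classifier $F$ such that, with probability at least $1-\delta$,
\[
\Risk_D(F)\ \le\ \inf\Big\{\Prob_{(x,y)\sim D}\big(M_\rho(x,y)<\theta\big)\ :\ \rho\text{ is }(\theta,\lambda)\text{-admissible}\Big\}+\varepsilon .
\]
The sample size, the training time and the prediction time are bounded by a fixed polynomial in $n^k$, $Q$, $L$, $\ln(1/\delta)$ and the bit lengths of $\theta$, $\lambda_k$ and the votes.
\end{theorem}

\begin{proof}
Let $r=\lceil23/\varepsilon\rceil$. For a suitable $C$, condition~\eqref{eq:carleman} implies the hypothesis of Theorem~\ref{thm:partition}. In particular $r\le k^2$.

We first bound the capacity of the beam classifiers. For a fixed $x$, the word $F_{\Lambda,\tau}(x)$ is determined by the signs of
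\[
w_R(u)-w_R(v),\qquad w_R(u),\qquad\textstyle\sum_{v\le u}w_R(v)-\tau ,
\]
where $R$ ranges over the sets of at most $r$ words of equal length. These are at most $T=3r^2LQ^{Lr}$ affine functions of $(\Lambda,\tau)\in\R^{d+1}$. On $\ell$ inputs, they realize at most $(2\ell T+1)^{d+1}$ sign vectors. So the error sets $\{(x,y):F_{\Lambda,\tau}(x)\ne y\}$ form a class of VC dimension $O(d\ln(dT))$, where $\ln T=O(rL\ln Q)$. By the uniform convergence theorem for VC classes~\cite{AnthonyBartlett}, there is a sample size $m=O(r^2d\ln(dT))$, with $m\ge2r^2$, for which the following event has probability at least $7/8$:
\begin{enumerate}
\item[(i)] the true risk of every $F_{\Lambda,\tau}$ exceeds its empirical risk by at most $1/r$.
\end{enumerate}

Let $\mathrm{opt}$ be the infimum in the statement, which we may assume finite. Fix an admissible $\rho$ with $\Prob(M_\rho<\theta)\le\mathrm{opt}+1/r$. By the inequalities of Chebyshev and Markov, each of the next two events also has probability at least $7/8$:
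\begin{enumerate}
\item[(ii)] the empirical frequency of $M_\rho<\theta$ is at most $\mathrm{opt}+2/r$;
\item[(iii)] the empirical mean of $W(M_\rho^-/\theta)$ is at most $16$.
\end{enumerate}
When all three hold, the classifier of Lemma~\ref{lem:train} has empirical risk at most $\mathrm{opt}+(2+16+2)/r$, and true risk at most $\mathrm{opt}+21/r$.

Repeat the training on $J=\lceil\log_2(2/\delta)\rceil$ independent samples. All runs fail with probability at most $(3/8)^J\le\delta/2$. Estimate the $J$ risks on $O(r^2\ln(J/\delta))$ fresh examples, so that all estimates are accurate to $1/r$ with probability at least $1-\delta/2$, and return the best classifier. Its risk is at most $\mathrm{opt}+23/r\le\mathrm{opt}+\varepsilon$.
\end{proof}

Condition~\eqref{eq:carleman} involves neither $Q$, nor $L$, nor $\theta$. For a tail of width $\sigma\ge1$ in units of $\theta$, it gives the following exponents.
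\begin{center}
\begin{tabular}{lll}
\hline
negative tail of the margin & $\lambda_j$ & exponent $k$\\
\hline
$M_\rho\ge-\sigma\theta$ & $\lceil\sigma\rceil$ & $O(\sigma A(\varepsilon))$\\
$\Prob(M_\rho<-t\theta)\le2e^{-t^2/\sigma^2}$ & $\Theta(\sigma\sqrt j)$ & $O(\sigma^2A(\varepsilon)^2)$\\
$\Prob(M_\rho<-t\theta)\le2e^{-t/\sigma}$ & $\Theta(\sigma j)$ & $\exp(O(\sigma A(\varepsilon)))$\\
\hline
\end{tabular}
\end{center}
A lower bound on $\theta$ is enough to run the algorithm. Indeed, $(\theta,\lambda)$-admissible weights are $(\theta',2\lambda)$-admissible for all $\theta'\in[\theta/2,\theta]$. After doubling $C$, one can thus try all powers of two and validate.

The next corollary removes the threshold $\theta$. Like the \Cbound, it depends only on the shape of the margin distribution.

\begin{corollary}[the risk itself is attainable]
\label{cor:law}
Let $Z$ be a real random variable whose negative part has finite moments and satisfies Carleman's condition $\sum_{j\ge1}(\Esp(Z^-)^j)^{-1/j}=\infty$. For every $\varepsilon\in(0,1)$ there is an exponent $k$, depending only on $\varepsilon$ and the law of $Z$, for which the following holds. Suppose that, for a given rational $\gamma\in(0,1]$, some vote has a margin distributed as $\gamma Z$, or stochastically larger. Then a classifier of risk at most $\Prob(Z\le0)+\varepsilon$ can be learned with the confidence and resources of Theorem~\ref{thm:main}, with $\gamma$ in place of $\theta$.
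\end{corollary}

\begin{proof}
Choose a rational $t_0\in(0,1]$ with $\Prob(Z<t_0)\le\Prob(Z\le0)+\varepsilon/2$. Let $U=\max(1,Z^-/t_0)$ and $\lambda_j'=\Esp U^j/\Esp U^{j-1}$. These ratios are at least $1$, and they are nondecreasing by the Cauchy--Schwarz inequality. The variable $U$ inherits Carleman's condition. Carleman's inequality, $\sum_j(c_1\cdots c_j)^{1/j}\le e\sum_jc_j$ for positive $c_j$, then gives $\sum_j1/\lambda_j'=\infty$. So the integers $\lambda_j=\lceil\lambda_j'\rceil$ satisfy~\eqref{eq:carleman} at accuracy $\varepsilon/2$ for some $k$. The vote is $(\gamma t_0,\lambda)$-admissible, and Theorem~\ref{thm:main} applies.
\end{proof}

One may also assume nothing about the labels and restrict the scores instead, as in~\cite{CKKMS}. The exponent then grows only like the square root of the logarithm of the number of classes.

\begin{corollary}[arbitrary labels]
\label{cor:subgaussian}
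Let $L=1$ and $\sigma\ge1$. With $k=O\big(\sigma^2A(\varepsilon)^2+\sigma A(\varepsilon)\sqrt{\ln Q}\big)$, the algorithm attains risk at most $\Prob(M_\rho<\theta)+\varepsilon$ for every $\rho$ such that
\[
\Prob\big(|s_\rho(x,c)-s_\rho(x,c')|>t\theta\big)\le2e^{-t^2/\sigma^2}\qquad\text{for all classes }c,c'\text{ and all }t>0 .
\]
\end{corollary}

\begin{proof}
The variable $M_\rho^-/\theta$ is at most a maximum of $Q^2$ sub-Gaussian variables. Its $j$-th moment is therefore at most $(c_1\sigma\sqrt{j+\ln Q})^j$, for an absolute constant $c_1\ge1$. Since $\prod_{i\le j}(i+\ln Q)\ge((j+\ln Q)/e)^j$, the weights are admissible for $\lambda_j=\lceil c_1\sigma\sqrt{e(j+\ln Q)}\rceil$. Finally, $\sum_{j\le k}1/\lambda_j\ge k/\lambda_k$, which exceeds $A(\varepsilon)$ for a $k$ of the stated order.
\end{proof}

\section{A Lower Bound on the Exponent}
\label{sec:lower}

The exponent has to depend on the tail and on the accuracy, at least for statistical query algorithms. Such an algorithm accesses $D$ only through the expectations of functions $X\times Y\to[-1,1]$, which it receives up to an additive tolerance $\xi$. We adapt to multi-label votes the standard argument based on the correlation between majority and parity~\cite{Blum,KKMS}.

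\begin{theorem}
\label{thm:lower}
Let $\sigma$ be an odd positive integer, let $L\ge1$, and let $n\ge\sigma L^2$ be a multiple of $L$. Let $\theta=1/(\sigma L)$ and $\varepsilon=\frac12(8\sigma)^{-L/2}$. There are $n$ voters for $L$ binary labels, and a family of distributions, each with a vote satisfying $M_\rho\ge-\sigma\theta$, such that the following holds. If an algorithm makes $q$ statistical queries of tolerance $\xi$, and attains risk at most $\Prob(M_\rho<\theta)+\varepsilon$ with probability at least $\frac12$ on each of these distributions, then
\[
\frac q{\xi^2}+\frac1{\varepsilon^2}\ \ge\ \frac12\binom{n/L}{\sigma L}.
\]
\end{theorem}

\begin{proof}
Write the letters as $\pm1$ and let $X=\{\pm1\}^{n/L}$. The voter $(t,i)$ gives vote $1$ to the letter $x_i$ at position $t$, and all its other votes are $0$. For a set $S$ of $\sigma L$ coordinates, cut $S$ into consecutive blocks $S_1,\dots,S_L$ of size $\sigma$, and let $\rho$ be uniform on $\{(t,i):i\in S_t\}$. Then $M_\rho=\theta\min_ty_t\sum_{i\in S_t}x_i$. This is an odd multiple of $\theta$, and it is at least $-\sigma\theta$.

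Let $c$ be the correlation between the majority and the parity of $\sigma$ uniform signs, so that $|c|=2^{1-\sigma}\binom{\sigma-1}{(\sigma-1)/2}\ge(2\sigma)^{-1/2}$. Let $\zeta$ be the sign of $c^L$. Let $D_S$ have density $1+\zeta\prod_{i\in S}x_i\prod_ty_t$ with respect to the uniform distribution. For a classifier $F$, put $f(x)=\prod_tF(x)_t$, and let $\hat f(S)$ be the Fourier coefficient of $f$ on $S$. The accuracy of $F$ under $D_S$ is $2^{-L}(1+\zeta\hat f(S))$. In particular,
\[
\Prob(M_\rho\ge\theta)=2^{-L}(1+|c|^L)\ge2^{-L}+2\varepsilon .
\]
A successful $F$ must thus have $|\hat f(S)|\ge\varepsilon$. By Parseval's identity, a given $F$ succeeds for at most $\varepsilon^{-2}$ sets $S$.

Answer each query by its expectation under the uniform distribution whenever the tolerance allows it. The difference between this answer and the expectation under $D_S$ is, up to sign, a Fourier coefficient of the query. So the answer is forbidden for at most $\xi^{-2}$ sets $S$. For fixed coins, the algorithm therefore has the same run and the same output for all but $q\xi^{-2}$ sets, and it succeeds on at most $q\xi^{-2}+\varepsilon^{-2}$ sets. Averaging over the coins gives the claim.
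\end{proof}

For fixed $\sigma$ and $L$, the bound is of order $n^{\sigma L}$, where $\sigma L=2\sigma\ln(1/(2\varepsilon))/\ln(8\sigma)$. The case $\sigma=1$ isolates the cost of the maximum. In binary classification with $M_\rho\ge-\theta$, the linear polynomials $(1\pm z)/2$ can replace those of Theorem~\ref{thm:partition}, since $(1+z)/2\ge\I(z\ge1)$ for $z\ge-1$. The proof of Theorem~\ref{thm:main} then works with $k=1$ for every $\varepsilon$. For multi-label votes under the same condition, statistical query algorithms need an exponent of order at least $\ln(1/\varepsilon)$. So the maximum does make learning harder, as anticipated in~\cite{LMRR}. By Theorem~\ref{thm:main}, its effect on the exponent is nevertheless bounded independently of the output space.

\section{Conclusion and Outlooks}
\label{sec:conclusion}

We have shown that a moment condition on the negative part of the true margin is enough to match the risk of a majority vote in polynomial time, for multiclass, multi-label and sequence outputs, and for arbitrarily weak voters. Neither the slack of the \Cbound{} nor the indecision region of the $\omega$-margin remains. The result is about tractability: the exponents are large, and we do not propose the algorithm for practical use as it stands.

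Three questions are left open. For bounded negative margins, the dependence of the exponent on $\varepsilon$ is $\tilde O(\varepsilon^{-1/2})$ in our upper bound and logarithmic in our lower bound. We do not know whether Carleman's condition can be weakened to a fixed number of finite moments. Finally, for votes decoded by a global maximization over an exponentially large set, our algorithm has to treat each output as a class, and it would be useful to replace this enumeration by calls to a decoding oracle.

\end{document}
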